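\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\WW}{\mathcal{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

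\title{\LARGE\bf Rate-optimal online reconstruction of Sobolev kernels of neural fields with finitely many electrodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax rate is determined for the estimation, in Hilbert-Schmidt norm, of the synaptic kernel of a $q$-dimensional neural field that is measured in white noise and stimulated by finitely many electrodes with smooth profiles. The field has a saturating activation, a uniform time constant and no delays, and the kernel lies in a Sobolev ball of order $s>q$. With $q+1$ suitably placed electrodes reaching the whole field, an adaptive observer has error $O(T^{-s/(2s+3q+1)})$ at time $T$, with no assumption of persistent excitation or dissipativity. No finite array achieves a better exponent, even with feedback. This rate requires a stimulation amplitude of order $T^{1/(2s+3q+1)}$, which is what the observer uses. With at most $q$ electrodes, or with bounded amplitude, the worst-case error decays more slowly than any power of $T$.
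\end{abstract}

\section{Introduction}

The synaptic connections of a neuronal population enter its neural field model through an integral kernel. Recovering this kernel from recordings is an ill-posed problem, traditionally solved offline by regularization \cite{alswaihli,potthast}. Brivadis, Chaillet and Auriol \cite{BCA1,BCA2} showed that an adaptive observer can solve it online. Their theorems concern exact measurements. They assume that the unmeasured population is dissipative and that the firing rate is persistently exciting, and they give convergence, without a rate, in a norm weaker than the Hilbert-Schmidt norm. The design of inputs that make the reconstruction succeed is left open. A real experiment has few electrodes, limited amplitude and noisy sensors, so this design problem is quantitative: how many electrodes, how much amplitude and how much time does a given accuracy require?

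We answer this question for kernels in a Sobolev ball of order $s>q$, where $q$ is the spatial dimension, for fields with a uniform time constant and no delays. Under a strong stimulus, the firing rate is close to a step function whose jump lies on the zero set of the stimulus. With $q+1$ suitable electrodes, these zero sets are hyperplanes in appropriate coordinates, and the field computes a Radon-type transform of its own kernel. We build an observer on this fact and prove that its error is $O(T^{-s/(2s+3q+1)}+M^{-s})$ at time $T$ under the amplitude bound $M$. We then prove lower bounds for all finite arrays of smooth electrodes, all feedback strategies and all estimators. They show that the exponent of $T$, the number $q+1$ and the order of the amplitude are all optimal.

The closest work on input design is that of Annabi, Pomet, Prandi and Sacchelli \cite{APPS}, to whom we refer for the idea of saturating the activation so that the regressor is known in advance. They treat finite networks, where all nodes can be saturated at once. In a continuum, a layer of unsaturated neurons remains and its position depends on the unknown kernel. The main step in our upper bound is to control this layer when it is as thick as the details to be resolved.

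Rates for learning linear operators are known when the regressors are observed and are drawn independently \cite{dHKNS,JLBY} or chosen freely \cite{ST}. Here they are produced by the unknown system through a few channels. We borrow from \cite{JLBY} the truncation along a level curve of the bias. The link between sigmoids and the Radon transform goes back to \cite{CD}, and the statistical inversion of a half-space transform is studied in \cite{GK}. Our lower bounds combine Assouad's method, in the averaged form used for adaptive sensing in \cite{ACD}, with the principle that compressible data imply instability \cite{mandache,KRS}. For ridge functions, approximation bounds of the kind we need are studied in \cite{SX}. To our knowledge, no minimax rate was previously available for the reconstruction of neural field kernels.

\paragraph*{Notation} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ scalar product and norm, $\|\cdot\|_{\HS}$ for the Hilbert-Schmidt norm, and $fg^*$ for the operator $\langle g,\cdot\rangle f$. Positive constants $c$ and $C$ may change from line to line. They may depend on the fixed data $\Omega_1,\Omega_2,S,b,W_1,s,R,\sigma$ introduced below. They never depend on the unknown kernel, the initial state, the stimulus, or the parameters $T$, $M$, $N$. We write $A\asymp B$ if $cA\leq B\leq CA$.

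\section{Problem statement}

\subsection{Functional setting}

Let $\Omega_1,\Omega_2\subset\R^q$ be bounded open sets with smooth boundaries and disjoint closures. They carry the unmeasured and the measured population respectively, and $\Omega_1$ may be empty. Set $\Omega=\Omega_1\cup\Omega_2$, $X=L^2(\Omega)$ and $Y=L^2(\Omega_2)\subset X$. We consider
\begin{equation}\label{eq:syst}
\left\{
\begin{aligned}
&\partial_t z(t,r)=-z(t,r)+\int_\Omega w(r,r')S(z(t,r'))\dd r'+v(t)\cdot b(r)\\
&\dd y=z|_{\Omega_2}\,\dd t+\sigma\,\dd B.
\end{aligned}
\right.
\end{equation}
The array $b=(b_1,\dots,b_p)$ consists of the spatial profiles of $p$ electrodes and is $C^\infty$ near $\overline\Omega$. The input is $v(t)\in\R^p$, the noise level is $\sigma>0$, and $B$ is a cylindrical Wiener process on $Y$. We split the integral operator as $W_1+W$, where $W_1$ takes values in $L^2(\Omega_1)$ and $W$ in $Y$. As in \cite{BCA1}, $W_1$ is known and $W$ is to be estimated. In the notation of that paper, $W=(W_{21},W_{22})$.

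Let $(e_k)_{k\geq1}$ be a Hilbert basis of $X$ that is orthogonal in $H^{\lceil s\rceil}(\Omega)$, ordered by increasing Sobolev norm. The singular values of the embedding $H^{\lceil s\rceil}(\Omega)\subset X$ are of order $k^{-\lceil s\rceil/q}$, so interpolation gives (see \cite[Chapter 4]{triebel})
\begin{equation}\label{eq:scale}
\|f\|_{H^t(\Omega)}^2\asymp\sum_k k^{2t/q}\langle f,e_k\rangle^2,\qquad 0\leq t\leq s.
\end{equation}
Let $(e'_j)_{j\geq1}$ be the analogous basis of $Y$. For $D:X\to Y$, set $D_{jk}=\langle De_k,e'_j\rangle$ and
\[
\|D\|_s^2=\sum_{j,k}\max(j,k)^{2s/q}D_{jk}^2 .
\]
Extending in each variable separately shows that $\|D\|_s$ is equivalent to the $H^s(\Omega_2\times\Omega)$ norm of the kernel of $D$. The next two assumptions hold throughout.

\begin{assumption}[Saturation]\label{ass:S}
The derivative $S'$ belongs to the Schwartz class, and the limits $S_\pm=S(\pm\infty)$ are distinct.
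\end{assumption}

\begin{assumption}[Sobolev kernels]\label{ass:W}
For given $s>q$ and $R>0$, the kernel of $W_1$ lies in $H^s(\Omega_1\times\Omega)$, the operator $W$ lies in $\WW=\{D:\|D\|_s\leq R\}$, and $\|z(0)\|_\infty\leq R$.
\end{assumption}

Since $s>q$, the kernel $w$ is bounded and $W_1+W$ is bounded from $X$ to $H^s(\Omega)$, uniformly over $\WW$. In particular, the first equation of \eqref{eq:syst} is well-posed in $L^\infty(\Omega)$. The following hypothesis is needed only for logarithmic bounds. Its part on $S$ holds for $\tanh$ and for logistic functions.

\begin{assumption}[Analyticity]\label{ass:an}
The array $b$ is real analytic on $\Omega_2$. For some $\delta_0>0$, $S$ extends holomorphically to $\Sigma=\{u\in\mathbb C:|\im u|<\delta_0(1+|\re u|)\}$, and $|S(u)-S_\pm|\leq C(1+|u|)^{-2}$ for $u\in\Sigma$ with $\pm\re u\geq0$.
\end{assumption}

\subsection{Problem formulation}

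Let $\dot a=-a+v$ with $a(0)=0$. Then $z=a\cdot b+h$, where
\begin{equation}\label{eq:h}
\dot h=-h+(W_1+W)S(a\cdot b+h).
\end{equation}
Removing the known term $a\cdot b$ from the measurement leaves $\dd y^\circ=h|_{\Omega_2}\dd t+\sigma\dd B$. An \emph{experiment of amplitude} $M\in[1,+\infty]$ is a progressively measurable rule that chooses a locally integrable input with $|v(t)|\leq M$ from the past of $y^\circ$ and an independent random seed. This covers open-loop inputs and sampled-data output feedback. Since $h$ is bounded, Girsanov's theorem \cite[Chapter 10]{DPZ} defines the law of the data.

\begin{problem}\label{problem}
Find the order of magnitude of
\[
\EE(T,M)=\inf\ \sup_{W\in\WW,\ \|z(0)\|_\infty\leq R}\big(\E\|\hat W-W\|_{\HS}^2\big)^{1/2},
\]
where the infimum runs over experiments of amplitude $M$ and estimators $\hat W$ based on the data over $[0,T]$, and attain it online.
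\end{problem}

We use throughout the exponents
\[
\kappa=\frac{q+1}{2}\in[1,s),\qquad \nu=2s+3q+1=2(s+\kappa)+2q .
\]

\section{Optimal estimation of the kernel}

\subsection{Adaptive observer design}\label{sec:design}

\begin{definition}[Resolving array]
The array $b$ is resolving if $p=q+1$, if $b_{q+1}>0$ on $\overline\Omega$, and if the map $x=(b_1,\dots,b_q)/b_{q+1}$ is injective with invertible derivative on $\overline\Omega$.
\end{definition}

Let $b$ be resolving. Pick $\rho$ such that $U=x(\Omega)$ lies in the ball of radius $\rho/2$ centered at $0$. Let $\mu$ be the uniform probability on $\Theta=\mathbb S^{q-1}\times[-\rho,\rho]$. For $\theta=(\omega,\zeta)\in\Theta$, set
\[
a_\theta=\frac{(\omega,-\zeta)}{\sqrt{1+\rho^2}},\qquad
\ell_\theta=a_\theta\cdot b=\beta\,(\omega\cdot x-\zeta),\qquad
\chi_\theta=\chi(\ell_\theta),
\]
where $\beta=b_{q+1}/\sqrt{1+\rho^2}$ and $\chi(u)=S_\pm$ for $\pm u>0$. Thus $|a_\theta|\leq1$, and $\chi_\theta$ is the firing pattern under an infinitely strong stimulus in the direction $a_\theta$. By Lemma~\ref{lem:radon} below,
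\[
\langle D,D'\rangle_*=\int_\Theta\langle D\chi_\theta,D'\chi_\theta\rangle\,\dd\mu(\theta)
\]
is a scalar product on Hilbert-Schmidt operators. For $N\geq1$, let
\[
I_N=\{(j,k):\max(j,k)^sk^\kappa\leq N^{q(s+\kappa)}\},\qquad
\VV_N=\operatorname{span}\{e'_je_k^*:(j,k)\in I_N\}.
\]

The experiment runs in consecutive stages $i=0,1,\dots$, and the field is never reset. In stage $i$, set $N=N_i=\min(2^i,M)$. The stage consists of $n=\lceil N^{\nu-q}\rceil$ trials of duration $L=N^q$. In trial $m$, draw $\theta_m$ from $\mu$, independently of everything else, and apply $v=Na_{\theta_m}$. Let $J_m$ be the second half of this trial. Starting from $\hat z(0)=0$ and $\hat W_0=0$, the observer is
\begin{equation}\label{eq:obs}
\left\{
\begin{aligned}
&\dot{\hat z}=-\hat z+(W_1+\hat W_i)S(\hat z)+v\cdot b\\
&\tilde y_m=\frac2L\int_{J_m}\big(\dd y-\hat z|_{\Omega_2}\dd t\big)\\
&\Delta_i\in\VV_N,\qquad\langle\Delta_i,V\rangle_*=\frac1n\sum_{m=1}^n\langle\tilde y_m,V\chi_{\theta_m}\rangle\quad\forall V\in\VV_N\\
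&\hat W_{i+1}=\operatorname{proj}_{\WW\cap\VV_N}(\hat W_i+\Delta_i),
\end{aligned}
\right.
\end{equation}
where the projection is taken for $\|\cdot\|_*$. Only finitely many coordinates of $\tilde y_m$ are used. We set $\hat W(t)=\hat W_i$ during stage $i$.

\begin{remark}
The correction $\Delta_i$ is the average of $\tilde y_m\chi_{\theta_m}^*$, multiplied by an operator gain. It is a sampled and preconditioned form of the adaptation law of \cite{BCA1}. Moreover, $\|D\|_*=\|DP\|_{\HS}$ with $P^2=\int\chi_\theta\chi_\theta^*\dd\mu$. Hence $\|\cdot\|_*$ is a weak norm of the type used in that paper, for an operator $P$ that is now explicit.
\end{remark}

\subsection{Main results}

\begin{theorem}[Observer convergence rate]\label{th:upper}
Suppose that Assumptions~\ref{ass:S} and~\ref{ass:W} hold and that $b$ is resolving. Then, for all $M\in[1,+\infty]$ and $T\geq2$, the observer \eqref{eq:obs} satisfies
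\begin{equation}\label{eq:upper}
\big(\E\|\hat W(T)-W\|_{\HS}^2\big)^{1/2}\leq C\big(T^{-s/\nu}+M^{-s}\big),
\end{equation}
and its input satisfies $|v|\leq\min(M,CT^{1/\nu})$ over $[0,T]$.
\end{theorem}

\begin{theorem}[Limits of all experiments]\label{th:lower}
Suppose that Assumptions~\ref{ass:S} and~\ref{ass:W} hold, and let $b$ be any smooth array of $p$ electrodes. For all $T\geq2$, $M\in[1,+\infty)$ and integers $k\geq1$:
\begin{itemize}
\item[(a)] $\EE(T,\infty)\geq cT^{-s/\nu}$;
\item[(b)] $\EE(T,M)\geq c_k(TM^{2k-1})^{-s/(\nu+2k-1)}$;
\item[(c)] if $p\leq q$, then $\EE(T,\infty)\geq c_kT^{-s/(2k)}$;
\item[(d)] under Assumption~\ref{ass:an}, $\EE(T,M)\geq c(M\log T)^{-s}$, and $\EE(T,\infty)\geq c(\log T)^{-s}$ if $p\leq q$;
\item[(e)] if $v(t)\cdot b$ is replaced by an arbitrary input in $X$, the minimax error is at least $cT^{-s/(\nu-1)}$.
\end{itemize}
\end{theorem}

Together, these results give the following answer to Problem~\ref{problem}.

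\begin{corollary}[Time, electrodes and amplitude]\label{cor}
Under Assumptions~\ref{ass:S} and~\ref{ass:W}, the least number of smooth electrodes with which $\EE(T,\infty)$ can decay like a power of $T$ is $q+1$. For a resolving array:
\begin{itemize}
\item[(i)] $\EE(T,\infty)\asymp T^{-s/\nu}$, and no finite smooth array has a better exponent;
\item[(ii)] $\EE(T,M_T)=O(T^{-s/\nu})$ if and only if $\liminf_{T\to+\infty}M_TT^{-1/\nu}>0$;
\item[(iii)] $\EE(T,T^\gamma)=T^{-s\min(\gamma,1/\nu)+o(1)}$ for every $\gamma\geq0$.
\end{itemize}
\end{corollary}

Indeed, the first claim and (i) follow from \eqref{eq:upper}, (a) and (c). For (ii), note that (b) with $k=1$ reads $\EE(T,M)\geq cT^{-s/\nu}(T^{1/\nu}/M)^{s/(\nu+1)}$. For (iii), use (a), and (b) with $k$ large.

At fixed amplitude, the right-hand side of \eqref{eq:upper} does not tend to zero. The next result, obtained with a different estimator, shows that the logarithmic scale in (d) is the right one. We do not determine the exponent of the logarithm.

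\begin{proposition}[Bounded amplitude]\label{prop:log}
Suppose that Assumptions~\ref{ass:S}, \ref{ass:W} and~\ref{ass:an} hold and that $b$ is resolving. Then there are $M_1\geq1$ and $\gamma>0$ such that $\EE(T,M_1)\leq C(\log T)^{-\gamma}$ for all $T\geq2$.
\end{proposition}

The lower bounds are proved for \eqref{eq:syst} only. The upper bound also holds for the delayed fields considered in \cite{BCA2},
\begin{equation}\label{eq:delay}
\tau(r)\partial_tz(t,r)=-z(t,r)+\int_\Omega w(r,r')S\big(z(t-d(r,r'),r')\big)\dd r'+v(t)\cdot b(r).
\end{equation}
Here $\tau:\overline\Omega\to(0,\bar\tau]$ and $d:\overline\Omega^2\to[0,\bar d]$ are continuous, and the initial history is continuous and bounded by $R$.

\begin{proposition}[Model uncertainty]\label{prop:robust}
Under the hypotheses of Theorem~\ref{th:upper}, let the field obey \eqref{eq:delay} with unknown $\tau$ and $d$. Then the unchanged observer \eqref{eq:obs} satisfies \eqref{eq:upper}, with $C$ depending also on $\bar\tau$ and $\bar d$.

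If $M=+\infty$, the same bound holds when one applies $v=N^{s+\kappa}a_{\theta_m}$ and replaces $\hat z$ by $N^{s+\kappa}\ell_{\theta_m}+\hat W_i\chi_{\theta_m}$. This variant does not use $W_1$, and it uses $S$ only through $S_\pm$.
\end{proposition}

\subsection{Application to a cortical sheet}

Take $q=2$, $S=\tanh$ and Gaussian profiles $b_i(r)=\exp(-|r-r_i|^2/2\varsigma^2)$. If the centers $r_1,r_2,r_3$ are not aligned, then $r\mapsto(\log(b_1/b_3),\log(b_2/b_3))$ is an invertible affine map, so the array is resolving. The optimal time needed to reach a small error $\eps$ is then of order $\eps^{-2-7/s}$, and doing so in that time takes an amplitude of order $\eps^{-1/s}$. Independent stimulation of every point of the sheet would still require a time of order at least $\eps^{-2-6/s}$. If one of the three electrodes is removed, or if the amplitude is capped, every method needs a time at least $\exp(c\,\eps^{-1/s})$ in the worst case, with $c$ depending on the cap.

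\section{Proofs}

\subsection{Proof of Theorem~\ref{th:upper}}

We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu;X)$ and $D\chi$ for the map $\theta\mapsto D\chi_\theta$, so that $\|D\|_*=\|D\chi\|_\mu$. For $t\leq0$, set $|D|_t^2=\sum_{j,k}k^{2t/q}D_{jk}^2$. Separating the indices $k\leq N^q$ from the others gives
\begin{equation}\label{eq:interp}
N^{-t}|D|_{t-\kappa}\leq|D|_{-\kappa}+N^{-s-\kappa}\|D\|_s,\qquad N>0,\quad 0\leq t\leq\kappa .
\end{equation}

\subsubsection{Proof that the saturated patterns determine the kernel}

Let $\RR F(\omega,u)=\int_{\omega\cdot x=u}F$ be the Radon transform. We use the following estimate \cite[Theorem II.5.1]{natterer}, which is trivial for $q=1$. For fixed $t\leq0$ and all $F\in L^2(\R^q)$ supported in a fixed ball,
\begin{equation}\label{eq:natterer}
\int_{\mathbb S^{q-1}}\|\RR F(\omega,\cdot)\|^2_{H^{t+\kappa-1}(\R)}\dd\omega\asymp\|F\|^2_{H^t(\R^q)}.
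\end{equation}
For $f\in X$, define $f^\sharp\in L^2(\R^q)$, vanishing outside $U$, by $\int f^\sharp g=\langle f,g\circ x\rangle$ for all $g$. The map $x$ is a diffeomorphism near $\overline\Omega$, so $g\mapsto g\circ x$ maps $H^t(\R^q)$ boundedly onto $H^t(\Omega)$ for $t\geq0$. By duality and \eqref{eq:scale}, the rows $f_j=D^*e'_j$ of an operator $D$ satisfy
\begin{equation}\label{eq:rows}
\sum_j\|f_j^\sharp\|^2_{H^{t}(\R^q)}\asymp|D|_{t}^2,\qquad -\kappa\leq t\leq0 .
\end{equation}

\begin{lemma}\label{lem:radon}
We have $\|D\|_*\asymp|D|_{-\kappa}$ for all Hilbert-Schmidt operators $D:X\to Y$.
\end{lemma}

\begin{proof}
Fix $f\in X$ and $\omega$. The function $g=\RR f^\sharp(\omega,\cdot)$ is supported in $[-\rho/2,\rho/2]$, and
\[
G(\zeta):=\langle f,\chi_{(\omega,\zeta)}\rangle=\int\chi(u-\zeta)g(u)\dd u .
\]
Let $\vartheta\in C_c^\infty(-\rho,\rho)$ equal $1$ on $[-\rho/2,\rho/2]$. The map $\varphi\mapsto\vartheta\,(\chi*\varphi)$ is bounded from $L^2(-\rho,\rho)$ to $H^1(\R)$, so $\|G\|_{L^2(-\rho,\rho)}\leq C\|g\|_{H^{-1}}$. Conversely, $G'=(S_--S_+)g$, so $(S_+-S_-)\int g\varphi=\int G\,(\vartheta\varphi)'$ for $\varphi\in H^1(\R)$. This gives the reverse inequality. Integrate over $\omega$, apply \eqref{eq:natterer} with $t=-\kappa$, and sum over the rows with \eqref{eq:rows}.
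\end{proof}

\subsubsection{Proof that the stimulated field settles}

Passing to the coordinates $x$ and integrating first along $\omega$ gives
\begin{equation}\label{eq:layer}
\int_\Omega(1+M|\ell_\theta|)^{-2}\dd r\leq C/M .
\end{equation}
Let $H=1+|\Omega|\,\|S\|_\infty\sup_{W\in\WW}\|w\|_\infty$ and $\Phi(\varphi)=(W_1+W)S(M\ell_\theta+\varphi)$, so that $\|\Phi(\varphi)\|_\infty\leq H-1$. For $|u|\leq H$, we have $|S'(M\ell_\theta+u)|\leq C(1+M|\ell_\theta|)^{-1}$. By \eqref{eq:layer} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:contr}
\|\Phi(\varphi)-\Phi(\varphi')\|_\infty\leq CM^{-1/2}\|\varphi-\varphi'\|\qquad\text{if }\|\varphi\|_\infty,\|\varphi'\|_\infty\leq H .
\end{equation}
Hence there is $M_0\geq1$ such that, for $M\geq M_0$, $\Phi$ is $\frac12$-Lipschitz on $\{\|\varphi\|_\infty\leq H\}$, both in $X$ and in $L^\infty$. Let $h_W^M(\theta)$ be its fixed point and $F_W^M(\theta)$ the restriction of $h_W^M(\theta)$ to $\Omega_2$. The fixed point is uniformly bounded in $H^s(\Omega)$. As an element of $X$, it is Lipschitz in $Ma_\theta$ and in $W$ for the Hilbert-Schmidt norm.

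\begin{lemma}\label{lem:settle}
Let $M\geq M_0$ and let $z$ solve \eqref{eq:syst} or \eqref{eq:delay}. Assume that $|v|\leq2M$ before $t_0$ and that $v=Ma_\theta$ on $[t_0,t_0+L]$. Then, on this interval,
\[
\|z(t)-M\ell_\theta-h_W^M(\theta)\|_\infty\leq CM^Ce^{-c(t-t_0)} .
\]
This remains true if the unknown operator took other values in $\WW$ before $t_0$.
\end{lemma}

\begin{proof}
The integral term of the equation is bounded by $H-1$, so $\|z(t_0)\|_\infty\leq CM$. Then $\varphi=z-M\ell_\theta$ satisfies $\|\varphi(t)\|_\infty\leq H-1+CMe^{-(t-t_0)/\bar\tau}$. This is at most $H$ for $t\geq t_1:=t_0+\bar\tau\log(CM)$. Set $\psi=\varphi-h_W^M(\theta)$ and $E(t)=\sup_{t\leq t'\leq t_0+L}\|\psi(t')\|_\infty$.

Let $t\geq t_1$. For each $r$, apply \eqref{eq:contr} to the delayed profile $r'\mapsto\varphi(t'-d(r,r'),r')$. This gives $|\tau\partial_t\psi+\psi|\leq E(t)/2$ at all times $t'\geq t+\bar d$ of the interval. Hence $E(t+\bar d+\bar\tau\log4)\leq\frac34E(t)$ whenever the left-hand side is defined. Since $E(t_1)\leq2H$ and $E(t_0)\leq CM$, the claim follows.
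\end{proof}

\subsubsection{Proof that the steady state is almost linear in the kernel}

The next lemma controls the unsaturated layer. It needs no regularity of $\varphi_\theta$ with respect to $\theta$.

\begin{lemma}\label{lem:layer}
Let $(\varphi_\theta)_{\theta\in\Theta}$ be a measurable family in a fixed bounded subset of $H^q(\Omega)$. Then, for all $M\geq1$ and all Hilbert-Schmidt operators $D:X\to Y$,
\[
\big\|D\big(S(M\ell_\theta+\varphi_\theta)-\chi_\theta\big)\big\|_\mu\leq CM^{-1}|D|_{1-\kappa}.
\]
\end{lemma}

\begin{proof}
Regard $\beta$ and $\varphi_\theta$ as functions on $U$. For $t\in\R$, set $G_{\theta,t}=S(\beta t+\varphi_\theta)-\chi(t)$. We claim that
\begin{equation}\label{eq:G}
\|G_{\theta,t}\|_{H^q(U)}\leq C(1+|t|)^{-2}.
\end{equation}
Since $\beta\geq c$ and $\varphi_\theta$ is bounded, $G_{\theta,t}$ and the functions $S^{(j)}(\beta t+\varphi_\theta)$, $j\geq1$, decay faster than any power of $|t|$, uniformly on $U$. In the chain rule, they are multiplied by polynomials in $t$ with bounded coefficients and by products of derivatives of $\varphi_\theta$ of total order at most $q$. These products are bounded in $L^2(U)$ by the Gagliardo-Nirenberg inequalities. This proves \eqref{eq:G}.

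Fix $f\in X$, set $f_\xi(x)=e^{i\xi\cdot x}f^\sharp(x)$, and define
\[
Q(\omega,u)^2=\int_{\R^q}(1+|\xi|)^{-2q}\,|\RR f_\xi(\omega,u)|^2\dd\xi .
\]
Given $G\in H^q(U)$, extend it to $\R^q$ with comparable norm. Its Fourier transform is integrable. Fourier inversion and the Cauchy-Schwarz inequality give
\[
\Big|\int_{\omega\cdot x=u}f^\sharp G\Big|\leq C\|G\|_{H^q(U)}Q(\omega,u)
\]
on every hyperplane where $f^\sharp$ is integrable. Apply this with $G=G_{\theta,M(u-\zeta)}$ and integrate over $u$. By \eqref{eq:G},
\[
\big|\langle f,S(M\ell_\theta+\varphi_\theta)-\chi_\theta\rangle\big|\leq C\int_\R(1+M|u-\zeta|)^{-2}Q(\omega,u)\dd u .
\]
By Young's inequality in $\zeta$, the $L^2(\mu)$ norm of the left-hand side is at most $CM^{-1}\|Q\|_{L^2}$. Next, Peetre's inequality gives $\|f_\xi\|_{H^{1-\kappa}}\leq C(1+|\xi|)^{\kappa-1}\|f^\sharp\|_{H^{1-\kappa}}$. Since $2(\kappa-1)=q-1$, \eqref{eq:natterer} with $t=1-\kappa$ yields
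\[
\|Q\|_{L^2}^2\leq C\|f^\sharp\|^2_{H^{1-\kappa}}\int_{\R^q}(1+|\xi|)^{-q-1}\dd\xi\leq C\|f^\sharp\|^2_{H^{1-\kappa}}.
\]
Sum over the rows of $D$ with \eqref{eq:rows}.
\end{proof}

\begin{lemma}\label{lem:lin}
For every $\delta>0$, there are $M_\delta\geq M_0$ and $C_\delta$ such that, for $M\geq M_\delta$, $W,W'\in\WW$ and $D=W-W'$,
\[
\|F_W^M-F_{W'}^M-D\chi\|_\mu\leq\delta\|D\|_*+C_\delta M^{-s-\kappa}.
\]
\end{lemma}

\begin{proof}
Write $h=h_W^M(\theta)$ and $h'=h_{W'}^M(\theta)$. Then
\[
h-h'=D\chi_\theta+D\big(S(M\ell_\theta+h)-\chi_\theta\big)+(W_1+W')\big(S(M\ell_\theta+h)-S(M\ell_\theta+h')\big).
\]
Lemma~\ref{lem:layer} bounds the second term. The third has norm at most $\min(\frac12,CM^{-1/2})\|h-h'\|$. We first deduce that $\|h-h'\|_\mu\leq2\|D\|_*+CM^{-1}|D|_{1-\kappa}$, and then that
\[
\|h-h'-D\chi\|_\mu\leq CM^{-1/2}\|D\|_*+CM^{-1}|D|_{1-\kappa}.
\]
Finally, \eqref{eq:interp} with $t=1$ and $N=\eps M$, together with Lemma~\ref{lem:radon}, gives
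\[
M^{-1}|D|_{1-\kappa}\leq C\eps\|D\|_*+2R\,\eps^{1-s-\kappa}M^{-s-\kappa}.
\]
Choose $\eps$ small and $M_\delta$ large, and restrict to $\Omega_2$.
\end{proof}

\subsubsection{Proof of the error bound}\label{sec:rec}

If $(j,k)\in I_N$, then $k\leq N^q$ and $j\leq N^q(N^q/k)^{\kappa/s}$. Since $\kappa<s$, summing over $k$ gives $|I_N|\leq CN^{2q}$. Let $W^N\in\WW\cap\VV_N$ be obtained from $W$ by deleting the coefficients outside $I_N$. For these indices, $k^{-\kappa/q}\leq N^{-s-\kappa}\max(j,k)^{s/q}$. By Lemma~\ref{lem:radon},
\begin{equation}\label{eq:bias}
\|W-W^N\|_*\leq CN^{-s-\kappa}.
\end{equation}

Apply the Gram-Schmidt process to $(e_k)$ for the scalar product $\int\langle f,\chi_\theta\rangle\langle f',\chi_\theta\rangle\dd\mu$. Call the result $(\tilde e_k)$, and set $\psi_k(\theta)=\langle\tilde e_k,\chi_\theta\rangle$. The $\psi_k$ are orthonormal in $L^2(\mu)$. For each $j$, the set $\{k:(j,k)\in I_N\}$ is an initial segment. Therefore $(e'_j\tilde e_k^*)_{(j,k)\in I_N}$ is an orthonormal basis of $(\VV_N,\|\cdot\|_*)$. In this basis, the coordinates of $\Delta_i$ are $\frac1n\sum_m\langle\tilde y_m,e'_j\rangle\psi_k(\theta_m)$.

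Fix $\delta=2^{-s-\kappa-1}$. Consider a stage with $N=N_i\geq M_\delta$, and condition on the earlier stages. Set $D=W-\hat W_i$ and $G=F_W^N-F_{\hat W_i}^N$, so that $\|G(\theta)\|\leq C$. Lemma~\ref{lem:settle}, applied to $z$ and to $\hat z$, gives
\[
\tilde y_m=G(\theta_m)+\sigma\sqrt{2/L}\;B_m+\varrho_m,\qquad\|\varrho_m\|\leq CN^Ce^{-cN}.
\]
Here the $B_m$ are independent standard white noises on $Y$, independent of the stimuli.

Let $\Pi$ be the orthogonal projection of $L^2(\mu;Y)$ onto $\{V\chi:V\in\VV_N\}$. Define $\bar\Delta\in\VV_N$ by $\bar\Delta\chi=\Pi G$. It is the expected contribution of the terms $G(\theta_m)$ to $\Delta_i$. The total variance of that contribution is at most $\frac1n\sum_{k\leq N^q}\int\|G\|^2\psi_k^2\dd\mu$. Adding the contributions of the noise and of the remainders, we get
\begin{equation}\label{eq:var}
\E\|\Delta_i-\bar\Delta\|_*^2\leq C\Big(\frac{N^q}{n}+\frac{|I_N|}{nL}+N^Ce^{-cN}\Big)\leq CN^{2q-\nu}=CN^{-2(s+\kappa)}.
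\end{equation}
Since $\hat W_i$ and $W^N$ lie in $\VV_N$,
\[
(\hat W_i+\bar\Delta-W^N)\chi=\Pi\big(G-D\chi+(W-W^N)\chi\big).
\]
The projection onto the convex set $\WW\cap\VV_N$ is nonexpansive and fixes $W^N$. Consequently,
\[
\|\hat W_{i+1}-W\|_*\leq\|G-D\chi\|_\mu+2\|W-W^N\|_*+\|\Delta_i-\bar\Delta\|_* .
\]
Set $\eps_i^2=\E\|\hat W_i-W\|_*^2$, where the expectation is now unconditional. Lemma~\ref{lem:lin}, \eqref{eq:bias} and \eqref{eq:var} give
\[
\eps_{i+1}\leq\delta\eps_i+CN_i^{-s-\kappa}.
\]
After enlarging $C$, this also holds when $N_i<M_\delta$, because all estimates lie in $\WW$. Since $N_i\leq2N_{i-1}$ and $2^{s+\kappa}\delta=\frac12$, induction yields $\eps_{i+1}\leq CN_i^{-s-\kappa}$. By \eqref{eq:interp} with $t=\kappa$,
\[
\big(\E\|\hat W_{i+1}-W\|_{\HS}^2\big)^{1/2}\leq CN_i^{-s}.
\]
Stage $i$ lasts between $N_i^\nu$ and $2N_i^\nu$, and stage $0$ ends at time $1$. If $T$ falls in stage $i+1$, then either $N_i=M$, or $N_i=2^i\geq cT^{1/\nu}$. This proves \eqref{eq:upper}. Moreover, $|v|\leq2N_i\leq2T^{1/\nu}$ over $[0,T]$. \hfill$\blacksquare$

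\subsection{Proof of Theorem~\ref{th:lower}}

The array is now arbitrary. Let $\GG=\{S(a\cdot b):a\in\R^p,\ |a|\leq M\}$, where $M$ may be infinite. We hide a kernel in directions that are almost orthogonal to $\GG$.

\subsubsection{Proof that feedback cannot reveal such directions}

\begin{lemma}\label{lem:assouad}
Let $N\geq1$ and $A>0$. Let $\FF\subset C_c^\infty(\Omega_2)$ be a space of dimension $m\geq1$, with orthogonal projection $\Pi_\FF$. Assume that
\[
\|f\|_{H^s}\leq AN^s\|f\|\quad\forall f\in\FF,\qquad
\|\Pi_\FF g\|\leq\eps\quad\forall g\in\GG,\qquad
T\eps^2\leq Am^2N^{2s+q}.
\]
Then $\EE(T,M)\geq c_AN^{-s}$.
\end{lemma}

\begin{proof}
Let $(f_k)$ be an orthonormal basis of $\FF$, $J=\lceil N^q\rceil$ and $\alpha=c_0N^{-s}(Jm)^{-1/2}$. For $\eta\in\{-1,1\}^{J\times m}$, set $W^\eta=\alpha\sum_{j,k}\eta_{jk}e'_jf_k^*$. Then $\|W^\eta\|_{\HS}=c_0N^{-s}$ and $\|W^\eta\|_s\leq C_Ac_0$. Choose $c_0$ so small that $W^\eta\in\WW$ and $c_0\|S'\|_\infty\leq\frac12$.

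Take $z(0)=0$ and fix an input path. Since $\FF$ is supported in $\Omega_2$, the restriction of \eqref{eq:h} to $\Omega_2$ is the closed equation
\[
\dot h^\eta=-h^\eta+W^\eta\Pi_\FF g^\eta,\qquad g^\eta=S(a\cdot b+h^\eta).
\]
Let $\|\cdot\|_T$ be the norm of $L^2(0,T;Y)$. Convolution with $e^{-t}\mathbf 1_{t>0}$ has norm at most $1$, so $\|h^\eta\|_T\leq c_0\|\Pi_\FF g^\eta\|_T$. Also, $\|\Pi_\FF g^\eta\|_T\leq\eps\sqrt T+\|S'\|_\infty\|h^\eta\|_T$. Thus, for every input path,
\begin{equation}\label{eq:path}
\|\Pi_\FF g^\eta\|_T\leq2\eps\sqrt T .
\end{equation}
Let $\eta'$ differ from $\eta$ only at $(j,k)$. Subtracting the two equations, for the same input, gives
\[
\|h^\eta-h^{\eta'}\|_T\leq2\alpha\|\langle f_k,g^\eta\rangle\|_{L^2(0,T)}+\tfrac12\|h^\eta-h^{\eta'}\|_T .
\]

Now fix an experiment, and let $\mathbb P_\eta$ be the law of the seed and the data. By Girsanov's theorem, the Kullback-Leibler divergence satisfies
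\[
\mathrm{KL}(\mathbb P_\eta,\mathbb P_{\eta'})=\frac{1}{2\sigma^2}\E_\eta\|h^\eta-h^{\eta'}\|_T^2\leq\frac{8\alpha^2}{\sigma^2}\,\E_\eta\int_0^T\langle f_k,g^\eta\rangle^2\dd t .
\]
By \eqref{eq:path}, its average over $(j,k)$ and $\eta$ is at most $32\alpha^2T\eps^2/(m\sigma^2)\leq32c_0^2A/\sigma^2$. We reduce $c_0$ so that this is at most $\frac12$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_\eta$ and $\mathbb P_{\eta'}$ is at most $\frac12$.

For any estimator $\hat W$, the sign of $\langle\hat Wf_k,e'_j\rangle$ therefore differs from $\eta_{jk}$ with average probability at least $\frac14$. Each such mistake adds at least $\alpha^2$ to the squared error. Hence $\max_\eta\E_\eta\|\hat W-W^\eta\|^2_{\HS}\geq\alpha^2Jm/4=c_0^2N^{-2s}/4$.
\end{proof}

\begin{lemma}\label{lem:width}
Fix a closed cube $Q\subset\Omega_2$. Let $N\geq1$, and assume that each $g\in\GG$ is within $\eps$, in $L^2(Q)$, of a fixed space $\PP$ of dimension at most $AN^q$. If $T\eps^2\leq AN^{\nu-1}$, then $\EE(T,M)\geq c_AN^{-s}$.
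\end{lemma}

\begin{proof}
Divide $Q$ into at least $(A+1)N^q$ equal cubes with side of order $1/N$. Place in each a rescaled copy of a fixed smooth bump. On the span of these bumps, $\|f\|_{H^s}\leq C_AN^s\|f\|$: this follows by scaling for integer orders, and then by interpolation. Let $\FF$ be the subspace of this span orthogonal to $\PP$. Then $\dim\FF\geq N^q$ and $\|\Pi_\FF g\|\leq\eps$ for $g\in\GG$. Since $\nu-1=2s+3q$, Lemma~\ref{lem:assouad} applies.
\end{proof}

Both lemmas remain valid for arbitrary inputs in $X$ if $\GG$ is the set of all functions bounded by $\|S\|_\infty$. Taking $\PP=\{0\}$, $\eps=C$ and $N=T^{1/(\nu-1)}$ proves (e).

\subsubsection{Proof of (a) and (b)}

We first show that, on some cube, a finite array can only draw interfaces of bounded area.

\begin{lemma}\label{lem:area}
There is a closed cube $Q\subset\Omega_2$ such that, for all $a\in\R^p$ and all continuous integrable $\Psi:\R\to\R_+$,
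\[
\int_Q\Psi(a\cdot b)\,|\nabla(a\cdot b)|\,\dd r\leq C\int_\R\Psi .
\]
\end{lemma}

\begin{proof}
Let $Z_k(r)=\{a:a\cdot\partial^\gamma b(r)=0\text{ for }1\leq|\gamma|\leq k\}$. Choose $k\geq1$ and $r_0\in\Omega_2$ that minimize $\dim Z_k(r_0)$. By semicontinuity of the rank and minimality, $Z_k(r)$ has constant dimension and equals $Z_{k+1}(r)$ on a ball around $r_0$. Let $a(r)$ be a smooth section of this bundle. Differentiating its defining relations gives $\partial_ia\cdot\partial^\gamma b=-a\cdot\partial_i\partial^\gamma b=0$. Derivatives of sections are therefore sections, so $Z_k(r)$ is a fixed space $Z$ on the ball. For $a\in Z$, the function $a\cdot b$ is constant there.

The desired inequality is invariant under affine changes of the argument of $\Psi$. Hence it suffices to treat unit vectors $a\in Z^\perp$. For such $a$, there is $j\in\{1,\dots,k\}$ such that the polynomial $\omega\mapsto\partial_\omega^j(a\cdot b)(r_0)$ is nonzero. It is then nonzero at each vector of some basis $\omega_1,\dots,\omega_q$ of $\R^q$, and this persists for $(a',r)$ near $(a,r_0)$. By compactness of the unit sphere, finitely many bases and one cube $Q$ centered at $r_0$ serve for all $a$.

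By Rolle's theorem, $a\cdot b$ has at most $k$ intervals of monotonicity on each segment of $Q$ parallel to $\omega_i$. The integral of $\Psi(a\cdot b)|\partial_{\omega_i}(a\cdot b)|$ along this segment is thus at most $C\int\Psi$. Integrate over the segments and sum over $i$.
\end{proof}

Let $g=S(a\cdot b)$, and divide $Q$ into $\lceil N\rceil^q$ equal cubes. Lemma~\ref{lem:area} with $\Psi=|S'|$ gives $\|\nabla g\|_{L^1(Q)}\leq C$ for all $a$. Let $\bar g$ be the function equal to the mean of $g$ on each small cube. By the $L^1$ Poincar\'e inequality,
\[
\|g-\bar g\|^2_{L^2(Q)}\leq2\|S\|_\infty\|g-\bar g\|_{L^1(Q)}\leq C/N .
\]
Lemma~\ref{lem:width} with $N=T^{1/\nu}$ proves (a).

Now let $|a|\leq M$. For $|\gamma|=k$, the chain rule gives $\partial^\gamma g=S^{(k)}(a\cdot b)(\nabla(a\cdot b))^\gamma+O(M^{k-1})$. Lemma~\ref{lem:area} with $\Psi=|S^{(k)}|^2$ then gives $\|\partial^\gamma g\|^2_{L^2(Q)}\leq C_kM^{2k-1}$. By the Bramble-Hilbert lemma, piecewise polynomials of degree less than $k$ approximate $g$ with squared error at most $C_kM^{2k-1}N^{-2k}$. Lemma~\ref{lem:width} with $N=(TM^{2k-1})^{1/(\nu+2k-1)}$ proves (b).

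\subsubsection{Proof of (c) and (d)}

Let $p\leq q$. We claim that some open subset of $\Omega_2$ has smooth coordinates $(x_1,x')$ in which
\[
b=\beta(x_1,x')\,\tilde b(x'),\qquad\beta>0 .
\]
This is clear if $b$ vanishes on $\Omega_2$. Otherwise, we may assume that $b_p$ has no zero on some ball. The map $(b_i/b_p)_{i<p}$ has constant rank on a smaller ball, and this rank is at most $q-1$. By the constant rank theorem, there are coordinates in which this map does not depend on $x_1$. The claim follows with $\beta=|b_p|$. We work in a small closed coordinate cube.

For fixed $x'$, every $g\in\GG$ has the form $S(\lambda\beta(x_1,x'))$ with $\lambda\in\R$. The functions $u^jS^{(j)}(u)$ are bounded, so $|\partial_{x_1}^kg|\leq C_k$ uniformly in $\lambda$. Thus $g(\cdot,x')$ is uniformly within $C_kN^{-k}$ of a fixed space $\PP$ of piecewise polynomials in $x_1$, of dimension at most $C_kN$.

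As in Lemma~\ref{lem:width}, choose a nonzero combination $\varphi(x_1)$ of disjoint bumps of width of order $1/N$ that is orthogonal to $\PP$. Fix a bump $\psi(x')$, with $\psi=1$ if $q=1$, and set $f=\varphi(x_1)\psi(x')|\det(\partial x/\partial r)|$. Then
\[
\|f\|_{H^s}\leq C_kN^s\|f\|,\qquad|\langle f,g\rangle|\leq C_kN^{-k}\|f\|\quad\forall g\in\GG .
\]
Lemma~\ref{lem:assouad} with $\FF=\R f$ and $N=T^{1/(2k)}$ proves (c).

Under Assumption~\ref{ass:an}, these coordinates can be taken analytic. After shrinking the cube, $\beta(\cdot,x')$ extends holomorphically to a concentric disc whose diameter is twice the side of the cube, with $|\im\beta|\leq\delta_0\re\beta$. Then $\lambda\beta\in\Sigma$ for all real $\lambda$, so $g(\cdot,x')$ is uniformly bounded on that disc. Its Taylor polynomial of degree $\lceil N\rceil$ has error at most $C2^{-N}$. The previous argument with $N=\log_2T$ proves the second claim of (d).

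Finally, let $p$ be arbitrary and $|a|\leq M$. At complex points within distance $c/M$ of $Q$, we have $|\im(a\cdot b)|<\delta_0$, so $g$ is holomorphic and uniformly bounded there. Divide $Q$ into cubes whose side is a small multiple of $1/M$. On each, the Taylor polynomial of degree less than $n$ in every variable has error at most $C2^{-n}$. These piecewise polynomials form a space of dimension at most $C(Mn)^q$. Lemma~\ref{lem:width} with $n=\lceil\log_2T\rceil$ and $N=Mn$ proves the first claim of (d). \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:log}}

\subsubsection{Proof that bounded stimuli determine the response to large ones}

Let $\Lambda$ be the set of $\lambda\in\mathbb C$ with $|\lambda|>M_*$ and $|\im\lambda|<\frac{\delta_0}{4(1+H)}\re\lambda$. Let $\mathcal B$ be the convex set of complex $\varphi\in L^\infty(\Omega)$ with $|\re\varphi|\leq H$ and $|\im\varphi|\leq\delta_0/4$. For $\lambda\in\Lambda$ and $\varphi\in\mathcal B$, the function $u=\lambda\ell_\theta+\varphi$ satisfies $|\im u|\leq\frac{\delta_0}2(1+|\re u|)$. Assumption~\ref{ass:an} and Cauchy's estimate give
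\[
|S(u)-\chi_\theta|+|S'(u)|\leq C(1+|\lambda\ell_\theta|)^{-2}.
\]
By \eqref{eq:layer}, the map $\varphi\mapsto(W_1+W)S(\lambda\ell_\theta+\varphi)$ is $C/|\lambda|$-Lipschitz on $\mathcal B$ in $L^\infty$. Its values are within $C/|\lambda|$ of $(W_1+W)\chi_\theta$, which is real and bounded by $H-1$. For $M_*\geq M_0$ large, it is therefore a contraction of $\mathcal B$. Its iterates from $0$ are holomorphic in $\lambda$ and converge uniformly. Thus $\lambda\mapsto F_W^\lambda$ extends to a uniformly bounded holomorphic map from $\Lambda$ to the complexification of $L^2(\mu;Y)$.

Let $I=[2M_*,3M_*]$, and assume that $\|F_W^\lambda-F_{W'}^\lambda\|_\mu\leq\eps<1$ on $I$. The harmonic measure of $I$ in $\Lambda\setminus I$ at a real point $N\geq4M_*$ is at least $cN^{-K}$ for some $K>0$. This follows from Harnack's inequality along a chain of $O(\log N)$ discs. The two-constants theorem gives $\|F_W^N-F_{W'}^N\|_\mu\leq C\eps^{cN^{-K}}$. For large $N$, Lemma~\ref{lem:lin} with $\delta=\frac12$ and \eqref{eq:interp} yield
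\[
\|W-W'\|_{\HS}\leq C\big(N^\kappa\eps^{cN^{-K}}+N^{-s}\big).
\]
Take $N=|\log\eps|^{1/(2K)}$ and $\gamma=s/(2K)$. For small $\eps$, we obtain
\begin{equation}\label{eq:logstab}
\|W-W'\|_{\HS}\leq C|\log\eps|^{-\gamma}.
\end{equation}

\subsubsection{Proof of the error bound}

Set $M_1=3M_*$ and $\eps=T^{-1/(2q+6)}$. We may assume that $T$ is large. The maps $(\lambda,\theta)\mapsto F_W^\lambda(\theta)$ are uniformly Lipschitz from $I\times\Theta$ to $Y$ and uniformly bounded in $H^s(\Omega_2)$. Choose an $\eps$-net of $I\times\Theta$ with $n\leq C\eps^{-q-1}$ points, and apply each corresponding input $\lambda a_\theta$ for a time $T/n$. Estimate the first $\lceil1/\eps\rceil$ coordinates of $F_W^\lambda(\theta)$ by averaging $\dd y-\lambda\ell_\theta\dd t$ over the second half of the trial.

Since $s>q$, the truncation error is $O(\eps)$. So is the transient, by Lemma~\ref{lem:settle}. The total noise variance over the net is at most $Cn^2/(\eps T)\leq C\eps^3$. With probability at least $1-C\eps$, all $n$ estimates are therefore within $C\eps$ of their targets.

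In a countable dense subset of $\WW$, choose $\hat W$ whose largest misfit on the net is within $\eps$ of the infimum. On the above event, $\|F_{\hat W}^\lambda-F_W^\lambda\|_\mu\leq C\eps$ on $I$, and \eqref{eq:logstab} applies. On its complement, the error is at most $2R$. This proves the claim. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:robust}}

The steady states of \eqref{eq:delay} do not depend on $\tau$ or $d$. The dynamics of the field enter Section~\ref{sec:rec} only through Lemma~\ref{lem:settle}, which covers \eqref{eq:delay}. This proves the first claim.

For the variant, set $M'=N^{s+\kappa}$. The remainders $\varrho_m$ are still bounded by $CN^Ce^{-cN}$, and $G$ becomes $F_W^{M'}-\hat W_i\chi$. Hence
\[
G(\theta)-D\chi_\theta=W\big(S(M'\ell_\theta+h_W^{M'}(\theta))-\chi_\theta\big).
\]
By Lemma~\ref{lem:layer}, $\|G-D\chi\|_\mu\leq CN^{-s-\kappa}$. This replaces Lemma~\ref{lem:lin}, and the rest of Section~\ref{sec:rec} is unchanged. \hfill$\blacksquare$

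\section{Conclusion}

For the neural field \eqref{eq:syst} and kernels of Sobolev order $s>q$, we have determined the best convergence rate achievable with finitely many smooth electrodes, the number of electrodes it takes, and the order of the amplitude it requires. An adaptive observer attains all three. Its input is explicit, and saturation supplies both the excitation and the contraction that earlier observers had to assume.

Several questions remain. At bounded amplitude, the logarithmic exponents in Theorem~\ref{th:lower}(d) and Proposition~\ref{prop:log} do not match. The observer needs $s$ and $R$, and its electrodes must reach the unmeasured population. The lower bounds are worst-case over a Sobolev ball, so structured kernels may be much easier to learn. They also use the uniform time constant, and a known heterogeneous one might act as additional electrodes. Finally, rougher kernels and noise in the dynamics are not covered.

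\begin{thebibliography}{99}

\bibitem{alswaihli}
J.~Alswaihli, R.~Potthast, I.~Bojak, D.~Saddy, and A.~Hutt.
Kernel reconstruction for delayed neural field equations.
{\em The Journal of Mathematical Neuroscience}, 8, 2018.

\bibitem{APPS}
A.~M. Annabi, J.-B. Pomet, D.~Prandi, and L.~Sacchelli.
Controlled excitation for identification of nonlinear systems with saturated outputs.
arXiv:2611.09188, 2026.

\bibitem{ACD}
E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport.
On the fundamental limits of adaptive sensing.
{\em IEEE Transactions on Information Theory}, 59(1):472--481, 2013.

\bibitem{BCA1}
L.~Brivadis, A.~Chaillet, and J.~Auriol.
Online estimation of Hilbert-Schmidt operators and application to kernel reconstruction of neural fields.
arXiv:2205.03101, 2022.

\bibitem{BCA2}
L.~Brivadis, A.~Chaillet, and J.~Auriol.
Adaptive observer and control of spatiotemporal delayed neural fields.
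arXiv:2305.17061, 2023.

\bibitem{CD}
S.~M. Carroll and B.~W. Dickinson.
Construction of neural nets using the Radon transform.
In {\em International Joint Conference on Neural Networks}, 1989.

\bibitem{DPZ}
G.~Da~Prato and J.~Zabczyk.
{\em Stochastic Equations in Infinite Dimensions}.
Cambridge University Press, 1992.

\bibitem{dHKNS}
M.~V. de~Hoop, N.~B. Kovachki, N.~H. Nelsen, and A.~M. Stuart.
Convergence rates for learning linear operators from noisy data.
{\em SIAM/ASA Journal on Uncertainty Quantification}, 11(2), 2023.

\bibitem{GK}
E.~Gautier and Y.~Kitamura.
Nonparametric estimation in random coefficients binary choice models.
{\em Econometrica}, 81(2):581--607, 2013.

\bibitem{JLBY}
J.~Jin, Y.~Lu, J.~Blanchet, and L.~Ying.
Minimax optimal kernel operator learning via multilevel training.
arXiv:2209.14430, 2022.

\bibitem{KRS}
H.~Koch, A.~R\"uland, and M.~Salo.
On instability mechanisms for inverse problems.
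{\em Ars Inveniendi Analytica}, 2021.

\bibitem{mandache}
N.~Mandache.
Exponential instability in an inverse problem for the Schr\"odinger equation.
{\em Inverse Problems}, 17(5):1435--1444, 2001.

\bibitem{natterer}
F.~Natterer.
{\em The Mathematics of Computerized Tomography}.
SIAM, 2001.

\bibitem{potthast}
R.~Potthast and P.~beim Graben.
Inverse problems in neural field theory.
{\em SIAM Journal on Applied Dynamical Systems}, 8(4):1405--1433, 2009.

\bibitem{SX}
J.~W. Siegel and J.~Xu.
Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks.
{\em Foundations of Computational Mathematics}, 24, 2024.

\bibitem{ST}
U.~Subedi and A.~Tewari.
On the benefits of active data collection in operator learning.
arXiv:2410.19725, 2024.

\bibitem{triebel}
H.~Triebel.
{\em Interpolation Theory, Function Spaces, Differential Operators}.
North-Holland, 1978.

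\end{thebibliography}

\end{document}
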